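# Classical counterparts of semicircular limits on the free Poisson chaos

Claude

*Autonomous unpublished manuscript*

*Abstract:* Free Poisson multiple integrals may converge to a semicircular family while the classical Poisson integrals of the same kernels converge to a Poisson law. We ask which other classical limits can occur, for fully symmetric bounded kernels with bounded support and free convergence in the sense of moments. For vectors of integrals of order two, or of order three, they are exactly the centered infinitely divisible laws whose covariance is dominated by that of the semicircular family. Infinite divisibility fails at every higher order. For sums of integrals of orders at most $n$, each satisfying the free fourth moment condition, we determine all the classical limits. They are built from a Gaussian vector and a weighted random hypergraph on a Poisson process, with edges of size at most $\lfloor n/2\rfloor$. This bound is sharp already within the $n$-th chaos.

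## 1. Introduction and background

Let $\hat N$ be a compensated free Poisson process on $\mathbb R_+$ and let $\hat\eta$ be a compensated classical Poisson process, both with Lebesgue control. Write $I_q^{\hat N}$ and $I_q^{\hat\eta}$ for the multiple integrals of order $q$. In this note their integrands are fully symmetric (in particular real), bounded and of bounded support. Convergence of non-commutative random variables means convergence of all joint moments.

Kemp, Nourdin, Peccati and Speicher [13] showed that Wigner integrals of fully symmetric kernels are asymptotically semicircular exactly when the corresponding Wiener integrals are asymptotically Gaussian. This *transfer principle* was extended to vectors in [15]. It rests on the fourth moment theorem, which has the following free Poisson version.

**Theorem 1.1** (Bourguin and Peccati [6] for $d=1$, Bourguin [3] for $d\ge2$). *For $1\le i\le d$, let $\{f_k^{(i)}:k\ge1\}$ be a tamed sequence (see Section 2.1) in $L^2(\mathbb R_+^{n_i})$. Assume that the covariance of $(I_{n_i}^{\hat N}(f_k^{(i)}))_{i\le d}$ tends to a positive definite matrix $c$. Then this vector converges to a semicircular family with covariance $c$ if and only if $\varphi[I_{n_i}^{\hat N}(f_k^{(i)})^4]\to2c(i,i)^2$ for every $i$.*

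The transfer principle itself does not survive.

**Theorem 1.2** (Bourguin and Peccati [6]). *For every $n\ge2$ there is a tamed sequence $\{f_k\}$ such that $I_n^{\hat N}(f_k)$ has a semicircular limit and $I_n^{\hat\eta}(f_k)$ has a centered Poisson limit.*

A vector-valued counterexample is given in [3, Theorem 1.4]. These examples leave open whether a semicircular limit says anything at all about the classical side. We therefore ask: *which laws are classical counterparts of a semicircular family?*

The answer is simplest if one allows linear combinations of the coordinates in Theorem 1.1. Given $f_{k,q}:\mathbb R_+^q\to\mathbb R^d$ for $1\le q\le n$, put

$$
F_k^{\hat N}=\sum_{q=1}^nI_q^{\hat N}(f_{k,q}),\qquad F_k^{\hat\eta}=\sum_{q=1}^n\frac1{\sqrt{q!}}I_q^{\hat\eta}(f_{k,q}).\tag{1.1}
$$

The two vectors have the same covariance. We say that *condition $(\mathrm S_c)$ holds* if this covariance tends to $c$ and

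$$
\varphi\big[I_q^{\hat N}(f_{k,q}^{(i)})^4\big]-2\varphi\big[I_q^{\hat N}(f_{k,q}^{(i)})^2\big]^2\longrightarrow0\qquad\text{for all }i,q.
$$

Tameness is not required. If each coordinate involves a single order, then $(\mathrm S_c)$ holds whenever $F_k^{\hat N}$ converges to a semicircular family with covariance $c$.

To describe the limits, take a unit rate Poisson process $\Theta$ on $\mathbb R_+$. Label each point by its position, $U_{\{\theta\}}=\theta$, and each larger finite subset $T\subset\Theta$ by an independent uniform variable $U_T$. Let $J(W_r)$ be the centered sum of the weights $W_r(U_T:\emptyset\ne T\subset S)$ over the $r$-element subsets $S\subset\Theta$. The kernel $W_r$ is *connected* if, however $S$ is cut in two, averaging over the labels that cross the cut gives zero (Definition 2.2). Denote by $\mathscr L_m$ the class of laws of

$$
G+J(W_1)+\cdots+J(W_m),\tag{1.2}
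$$

where the $W_r$ are square-integrable connected kernels and $G$ is an independent centered Gaussian vector. The class $\mathscr L_1$ consists of the centered infinitely divisible laws with finite second moments.

**Theorem 1.3.** *Let $d\ge1$ and $n\ge2$, let $c$ be positive definite, and let $\mu$ be a probability measure on $\mathbb R^d$. The following are equivalent.*

1. *There are kernels as in (1.1) such that $(\mathrm S_c)$ holds and $F_k^{\hat\eta}$ converges in law to $\mu$.*
2. *There are such kernels for which, in addition, $F_k^{\hat N}$ converges to a semicircular family with covariance $c$.*
3. *$\mu\in\mathscr L_{\lfloor n/2\rfloor}$ and $\operatorname{Cov}(\mu)\le c$.*

*Moreover, if in (1) the $i$-th coordinate involves only orders at most $n_i$, then one can take $W_r^{(i)}=0$ in (1.2) whenever $2r>n_i$.*

Within a single chaos we obtain the following.

**Theorem 1.4.** *Let $n\ge2$ and let $c$ be positive definite. Consider the limit laws of $I_n^{\hat\eta}(f_k)/\sqrt{n!}$, as $\{f_k\}$ ranges over the $\mathbb R^d$-valued sequences for which $I_n^{\hat N}(f_k)$ converges to a semicircular family with covariance $c$.*

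*(a) These laws include every centered infinitely divisible law with covariance at most $c$. If $n\in\{2,3\}$, there are no others.*

*(b) If $n\ge4$ and $d=1$, one of them, obtained from a tamed sequence, lies in $\mathscr L_{\lfloor n/2\rfloor}\setminus\mathscr L_{\lfloor n/2\rfloor-1}$. In particular, it is not infinitely divisible.*

For a single order $n\ge4$, or for prescribed unequal orders, we do not identify exactly which of the laws (1.2) occur.

**Remark 1.1.** Let $W_2$ be a fair random sign attached to each pair of points of $\Theta\cap[0,t]$. By Proposition 4.3, $J(W_2)$ is a classical counterpart of order four. With $\Pi$ a Poisson variable of mean $t$,
$$\mathbb Ee^{i\pi J(W_2)}=\mathbb E(-1)^{\binom\Pi2}=e^{-t}(\cos t+\sin t).$$
This vanishes for $t=3\pi/4$, which rules out infinite divisibility.

**Remark 1.2.** A coordinate of order one always has a Gaussian counterpart, so [3, Theorem 1.4] should be read with all orders at least two. Also, the passage from component-wise to joint convergence proved in [3] does not transfer. Let $P_1,P_2$ be independent centered Poisson variables of variance one. Apply Theorem 1.4(a) to the law of $(P_1+P_2,P_1-P_2)$ and to the product of its marginals, and interlace the two sequences. The free vector converges and so does each classical coordinate, but the classical vector does not.

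The closest earlier results are [3, 6]; other transfer questions on the free Poisson chaos are treated in [4, 5]. On the classical side, [8, 9, 17] give criteria for Gaussian limits and [18] gives criteria for Poisson limits. Weak limits of Wiener chaoses are described in [1, 10]. Sparse Bernoulli quadratic forms with coefficients in $\{0,1\}$ are treated in [2], whose sorting of vertices by degree is a precedent for our sorting of sets by influence. The objects (1.2) are modeled on Kallenberg's exchangeable random measures [12, Chapter 9]. Connectedness comes from the theory of generalized $U$-statistics [11], and we detect it with the four-cycle test for quasi-randomness [7].

Section 2 collects definitions and known facts. The two theorems are proved in Section 3, using four propositions established in Section 4.

## 2. Relevant elements of free and classical probability

The letter $C$ denotes constants that do not depend on $k$, and $[r]=\{1,\dots,r\}$.

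### 2.1. Free Poisson integrals and contractions

For $f$ of order $q$, the contraction $f\star_r^lf$ is obtained from $f\otimes f$ by identifying $r$ pairs of variables and integrating out $l$ of them. The product formula and the isometry of [6, Section 3] give

$$
\varphi[I_q^{\hat N}(f)^4]-2\|f\|^4=\sum_{r=1}^{q-1}\|f\star_r^rf\|^2+\sum_{r=1}^q\|f\star_r^{r-1}f\|^2.\tag{2.1}
$$

Let $T_r$ be the integral operator with kernel $f$, acting from $r$ variables to $q-r$ variables. Then $f\star_r^rf$ is the kernel of $T_rT_r^*$. This fact and the Cauchy–Schwarz inequality yield

$$
\|T_r\|^2\le\|f\star_r^rf\|\le\|T_r\|\,\|f\|,\qquad\|f\star_r^{r-1}f\|\le\|f\star_q^{q-1}f\|.\tag{2.2}
$$

A sequence $\{f_k\}$ is *tamed* if, for every tensor power of $|f_k|$ and every identification of variables that never identifies two variables of the same factor, the resulting integrals are bounded in $k$.

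### 2.2. Configurations and classical Poisson integrals

Let $\mathcal X$ be the space of finite subsets of $\mathbb R_+$, and let $\mathcal X_*=\mathcal X\setminus\{\emptyset\}$. Equip $\mathcal X$ with the measure $\operatorname{vol}$ defined by
$$\int h(x)\,dx=h(\emptyset)+\sum_{q\ge1}\frac1{q!}\int_{\mathbb R_+^q}h(\{t_1,\dots,t_q\})\,dt.$$
We regard the uncompensated process $\eta$ as a random set. The elementary sum-integral identity and the Mecke formula [14, Chapter 4] read

$$
\int\sum_{y\subset x}H(y,x\setminus y)\,dx=\iint H(y,z)\,dy\,dz,\qquad\mathbb E\sum_{y\subset\eta}H(y,\eta\setminus y)=\int\mathbb EH(y,\eta)\,dy.\tag{2.3}
$$

For a function $h$ of several configurations of bounded size, let $\tilde h(x)$ be the sum of $h$ over the ordered decompositions of $x$ into disjoint, possibly empty, parts. By (2.3) and Cauchy–Schwarz, $\|\tilde h\|\le C\|h\|$.

Let $h$ be bounded and supported on configurations of bounded size in a bounded interval. For a locally finite set $\omega$, put
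$$I^\omega(h)=\sum_{y\subset\omega}\int(-1)^{|z|}h(y\cup z)\,dz,\qquad I(h)=I^\eta(h).$$
Then $I(h)=\sum_qI_q^{\hat\eta}(h_q)/q!$, where $h_q$ is the restriction of $h$ to sets of size $q$ [14, Chapter 12]. Thus $\mathbb EI(h)=h(\emptyset)$ and $\mathbb E|I(h)|^2=\|h\|^2$. For $v$ disjoint from $\omega$, the definition gives

$$
I^{\omega\cup v}(h)=\sum_{y\subset v}I^\omega(h(y\cup\cdot)).\tag{2.4}
$$

The product formula [16, Section 6.5] becomes

$$
I(h)I(h')=I(\tilde H),\qquad H(z,w,z')=\int h(z\cup w\cup y)\,h'(z'\cup w\cup y)\,dy.\tag{2.5}
$$

We use two further results.

* The Poincaré inequality [14, Chapter 18]: $\operatorname{Var}\Phi(\eta)\le\mathbb E\int(D_t\Phi)^2dt$, where $D_t\Phi=\Phi(\eta\cup\{t\})-\Phi(\eta)$.
* The criterion of Peccati and Zheng [17, Section 5]: a vector of multiple Poisson integrals of fixed orders with convergent covariance is asymptotically Gaussian if, for each of its kernels $f$, of order $q$ say, $\|f\star_r^lf\|\to0$ for $1\le r\le q$ and $0\le l\le\min(r,q-1)$.

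Encode the kernels in (1.1) by $g_k(\emptyset)=0$ and $g_k(\{t_1,\dots,t_q\})=\sqrt{q!}\,f_{k,q}(t_1,\dots,t_q)$, with $g_k=0$ on sets of size greater than $n$. Then $F_k^{\hat\eta}=I(g_k)$. The *influence* of $y\in\mathcal X$ is $p_k(y)=\int|g_k(y\cup z)|^2dz$. By (2.3),

$$
\int p_k(y\cup w)\,dw\le2^np_k(y),\qquad\text{and in particular}\quad\int p_k\le2^n\|g_k\|^2.\tag{2.6}
$$

Let $\gamma_k$ be the largest norm of the $d$ operators on $L^2(\mathcal X_*)$ with kernels $g_k^{(i)}(y\cup z)$. By (2.1) and (2.2), when the covariance tends to $c$, condition $(\mathrm S_c)$ is equivalent to

$$
\sup_k\|g_k\|<\infty,\qquad\gamma_k\to0,\qquad\int_{\mathbb R_+}p_k(\{t\})^2dt\to0.\tag{2.7}
$$

All the sequences $\{f_{k,q}^{(i)}\}$ are tamed if

$$
\sup_k\sup_{y\in\mathcal X}\int|g_k(y\cup z)|\,dz<\infty.\tag{2.8}
$$

To see this, integrate the last factor of a tensor power over the variables that occur in no earlier factor, and repeat.

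**Definition 2.1.** Fix thresholds $\delta_k>0$. A *core* is a set $\xi\in\mathcal X_*$ that is minimal under inclusion among the nonempty sets with $p_k(\xi)>\delta_k$. Let $\chi_k(z)$ be the indicator that $z$ contains no core, and put
$$Y_k^\omega(u)=I^\omega\big(\chi_k(\cdot)\,g_k(u\cup\cdot)\big),\qquad Y_k=Y_k^\eta.$$
For $\varepsilon>0$, let $\mathcal C_k(\varepsilon)$ be the set of cores with $|\xi|\ge2$ and $p_k(\xi)>\varepsilon$. Let $\Xi$ be a Poisson process on $\mathcal C_k(\varepsilon)$ with intensity $\operatorname{vol}$, independent of $\eta$. Writing $\bar\sigma$ for the union of a family $\sigma$ of sets, define
$$V_k(\varepsilon)=\sum_{\sigma\subset\Xi}Y_k(\bar\sigma).$$

By (2.6), $\operatorname{vol}\mathcal C_k(\varepsilon)\le C/\varepsilon$ when $\|g_k\|$ is bounded. A nonempty proper subset of a core has influence at most $\delta_k$, so (2.6) also gives

$$
\int_{\mathcal X_*}\mathbf 1\{y\cup w\text{ is a core}\}\,p_k(y\cup w)\,dw\le2^n\delta_k\qquad(y\in\mathcal X_*).\tag{2.9}
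$$

### 2.3. Connected kernels and exchangeable arrays

**Definition 2.2.** A *kernel of rank $r$* is a square-integrable $\mathbb R^d$-valued function $W(u_T:\emptyset\ne T\subset[r])$ that is invariant under permutations of $[r]$. Here $u_T$ ranges over $\mathbb R_+$ if $|T|=1$ and over $[0,1]$ otherwise. It is *connected* if, for every partition of $[r]$ into two nonempty sets, integrating out the $u_T$ for which $T$ meets both sets gives zero almost everywhere. For $r=1$ there is no condition.

Let $J_t(W)$ be the sum of $W(U_T:\emptyset\ne T\subset S)$ over the $r$-element sets $S\subset\Theta\cap[0,t)$, minus its expectation. Given $\Theta$, a connected term with $|S|\ge2$ is centered and orthogonal to every term indexed by a set $S'\not\supset S$. This is clear if $S\cap S'=\emptyset$, and otherwise follows by cutting $S$ into $S\cap S'$ and $S\setminus S'$. Hence, for connected kernels, $J(W)=\lim_{t\to\infty}J_t(W)$ exists in $L^2$, different ranks are orthogonal, and

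$$
\operatorname{Cov}J(W)=\frac1{r!}\int WW^{\mathsf T}.\tag{2.10}
$$

The description of $\mathscr L_1$ in the introduction is the Lévy–Khintchine formula, the Lévy measure being the image of Lebesgue measure under $W_1$.

An array $(X_S:S\subset\mathbb N,\ 1\le|S|\le m)$ is *exchangeable* if its law is invariant under permutations of $\mathbb N$. It is *dissociated* if its restrictions to disjoint subsets of $\mathbb N$ are independent. By the Aldous–Hoover theorem [12, Theorem 7.22 and Lemma 7.35], an array with both properties has the law of $(W_{|S|}(U_T:\emptyset\ne T\subset S))_S$, where all the $U_T$ are independent and uniform on $[0,1]$, and the $W_r$ are measurable and permutation invariant.

## 3. Proof of Theorems 1.3 and 1.4

Put $m=\lfloor n/2\rfloor$. In Theorem 1.3, (2) trivially implies (1).

### Proof that (1) implies (3)

The kernels satisfy (2.7). We pass to subsequences freely.

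*Step 1: choice of the thresholds.* The measures $\rho_k(B)=\int_{\mathcal X_*}p_k\mathbf 1\{p_k\in B\}$ have bounded mass, so we may assume that they converge weakly on $[0,\infty]$ to some $\rho$. For each $a>0$ we have $\liminf\rho_k([0,a])\ge\rho(\{0\})$. Choose $\delta_k\to0$ so slowly that $\liminf\rho_k([0,\delta_k])\ge\rho(\{0\})$. Then
$$\limsup_k\rho_k((\delta_k,\varepsilon])\le\rho((0,\varepsilon]),$$
which tends to zero with $\varepsilon$. Write $V_k^j=V_k(1/j)$. By Proposition 4.1, for every character $\psi$ of $\mathbb R^d$,

$$
\lim_{j\to\infty}\limsup_{k\to\infty}\big|\mathbb E\psi(F_k^{\hat\eta})-\mathbb E\psi(V_k^j-\mathbb EV_k^j)\big|=0.\tag{3.1}
$$

*Step 2: an exchangeable array.* Let $\mathcal C_k^j=\mathcal C_k(1/j)$ and $\mathcal C_k^0=\emptyset$. Since $\operatorname{vol}\mathcal C_k^j\le Cj$, there are numbers $0=t_0<t_1<\cdots\to\infty$ with $t_j-t_{j-1}\ge\operatorname{vol}\mathcal C_k^j$ for all $k$. Choose a measurable map $\kappa_k:\mathbb R_+\to\mathcal X\cup\{\dagger\}$ that sends Lebesgue measure on each $[t_{j-1},t_j)$ to the restriction of $\operatorname{vol}$ to $\mathcal C_k^j\setminus\mathcal C_k^{j-1}$, plus a mass at the extra point $\dagger$.

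Let $\theta_1,\theta_2,\dots$ be independent standard exponential variables, independent of $\eta$. For $1\le|S|\le m$, set
$$\xi_S=\bigcup_{a\in S}\kappa_k(\theta_a),\qquad X_S^k=Y_k(\xi_S).$$
Any function of $\xi_S$ is taken to be zero if $\dagger$ occurs in the union. Independently sampled cores are almost surely disjoint and have at least two points each. So the $i$-th coordinate of $Y_k(\xi_S)$ vanishes if $2|S|>n_i$, and sets with $|S|>m$ would contribute nothing.

By (2.3), for $H\ge0$ supported on sets of size at most $n$,

$$
\mathbb EH(\xi_S)\le\mathbb E\Big[H(\xi_S)\prod_{a\in S}e^{\theta_a}\Big]\le C\int_{\mathcal X_*}H.\tag{3.2}
$$

Since $\mathbb E|Y_k(u)|^2\le p_k(u)$, it follows that

$$
\mathbb E\Big[|X_S^k|^2\prod_{a\in S}e^{\theta_a}\Big]\le C.\tag{3.3}
$$

We may therefore assume that $(Y_k(\emptyset),\theta,X^k)$ converges in law to some $(G,\theta,X)$. The array $(\theta,X)$ is exchangeable, and it satisfies (3.3) by Fatou's lemma. The vector $G$ is centered Gaussian by Proposition 4.2(c).

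*Step 3: dissociation.* Let $\psi$ be a smooth compactly supported real function of finitely many entries of $(\theta,X^k)$, and let $\Phi_k=\mathbb E[\psi\mid\eta]$. Taylor's formula and (3.2) give
$$D_t\Phi_k=\sum_{S,i}\int_{\mathcal X_*}\phi_{S,i}(u)\,D_tY_k^{(i)}(u)\,du+O\Big(\int|D_tY_k(u)|^2du\Big).$$
The sum is finite, and $\phi_{S,i}$ represents the linear form $H\mapsto\mathbb E[\partial_{S,i}\psi\cdot H(\xi_S)\mid\eta]$. This function depends on $\eta$ but not on $t$, and $\|\phi_{S,i}\|\le C$ by (3.2). Proposition 4.2(a), (b) and the Poincaré inequality now show that $\operatorname{Var}\Phi_k\to0$.

Given $\eta$, the vector $Y_k(\emptyset)$ is constant, and the restrictions of $(\theta,X^k)$ to disjoint sets are independent. We have just seen that their conditional laws are asymptotically deterministic. Hence $(\theta,X)$ is dissociated and independent of $G$. By the Aldous–Hoover theorem, we may write
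$$\theta_a=\vartheta(U_{\{a\}}),\qquad X_S=W_{|S|}(U_T:\emptyset\ne T\subset S).$$

*Step 4: connectedness.* Fix a coordinate and omit it from the notation. Take disjoint nonempty sets $A,A',B,B'$ with $|A|=|A'|$, $|B|=|B'|$ and $|A|+|B|=r\le m$. Let $\tau$ be truncation at the levels $\pm M$, and consider
$$\mathbb E\big[X_{A\cup B}^k\,\tau(X_{A\cup B'}^k)\,\tau(X_{A'\cup B}^k)\,\tau(X_{A'\cup B'}^k)\big].$$
Condition on $\eta$ and on $(\theta_a)_{a\in A'\cup B'}$. By (3.2), the conditional expectation has the form $\iint_{\mathcal X_*^2}Y_k(u\cup v)\phi(u)\phi'(v)\,du\,dv$ with $\|\phi\|\|\phi'\|\le CM^3$. So the expectation tends to zero by Proposition 4.2(a). By uniform integrability, it is zero for the limit array.

Both $X_{A\cup B}X_{A'\cup B'}$ and $X_{A\cup B'}X_{A'\cup B}$ are products of independent square-integrable variables, hence square-integrable. Letting $M\to\infty$ gives
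$$\mathbb E[X_{A\cup B}X_{A\cup B'}X_{A'\cup B}X_{A'\cup B'}]=0.$$
Let $w$ be obtained from $W_r$ by integrating out the labels that meet both $A$ and $B$, and view it as an operator from the labels inside $B$ to those inside $A$. The four factors above are conditionally independent given the labels inside $A$, $A'$, $B$ and $B'$. The expectation therefore equals $\operatorname{tr}(ww^*ww^*)$, and so $w=0$.

*Step 5: conclusion.* The measure $e^{\vartheta(u)}du$ gives mass $t_j-t_{j-1}$ to the set $\{t_{j-1}\le\vartheta<t_j\}$. Its restriction to that set is thus a measurable image of Lebesgue measure on $[t_{j-1},t_j)$. Substitute these maps in the singleton variables of $W_r$. By (3.3) and Step 4 we obtain connected kernels in the sense of Definition 2.2, still denoted by $W_r$.

The vector $V_k^j$ has the law of $Y_k(\emptyset)+\sum_{S\subset[\Pi]}X_S^k$, where $\Pi$ is an independent Poisson variable of mean $t_j$ and the $\theta_a$ are made uniform on $[0,t_j)$. Given $\Pi=L$, this change of law has density $\prod_{a\le L}t_j^{-1}e^{\theta_a}\mathbf 1\{\theta_a<t_j\}$, which is bounded and almost everywhere continuous. By (3.3), $V_k^j$ is bounded in $L^2$ for fixed $j$, so its mean converges as well. Consequently,
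$$V_k^j-\mathbb EV_k^j\longrightarrow G+\sum_{r\le m}J_{t_j}(W_r)\quad\text{in law}.$$
Letting $j\to\infty$ and using (3.1), we find that $\mu$ is the law of (1.2). Fatou's lemma gives $\operatorname{Cov}(\mu)\le c$. The last assertion of the theorem follows from Step 2. ∎

### Proof that (3) implies (2)

By a diagonal argument, the set of pairs $(\mu,c)$ satisfying (2) is closed under weak convergence of $\mu$ together with convergence of $c$. By Proposition 4.3 with $\ell=2$, it contains the pair formed by the law and the covariance of $\sum_{r\le m}J(W_r)$ whenever the $W_r$ are connected, bounded and of bounded support. It remains to approximate a general pair by these.

Such kernels are dense among the connected ones. Indeed, the integrations in Definition 2.2 are commuting orthogonal projections $P_{A|B}$. The projection $\prod(1-P_{A|B})$ onto connected functions preserves symmetry, boundedness and bounded support, and we may apply it to truncations of $W_r$. By (2.10), this approximates $J(W_r)$ in $L^2$.

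Next, write $\operatorname{Cov}G=\sum_{i\le d}w_iw_i^{\mathsf T}$ and $c-\operatorname{Cov}(\mu)=\sum_{i\le d}v_iv_i^{\mathsf T}$. On disjoint intervals beyond the supports of the approximating kernels, let $W_1$ take the value $w_i/\sqrt M$ on a length $M$ and the value $\sqrt M\,v_i$ on a length $1/M$. This adds an independent vector with covariance $\operatorname{Cov}G+c-\operatorname{Cov}(\mu)$, which converges in law to $G$ as $M\to\infty$. The resulting pairs approximate $(\mu,c)$. ∎

### Proof of Theorem 1.4

(a) For existence, repeat the preceding argument with kernels of rank one only, using Proposition 4.3 with $\ell=n$. For $n\le3$, Theorem 1.3 shows that every limit lies in $\mathscr L_1$ and has covariance at most $c$.

(b) We use the construction in the proof of Proposition 4.3. Let $Z_1,\dots,Z_k$ be the variables defined there with $(\ell,t)=(2,1)$. By an *$(e,t)$-sum* we mean a sum $Z_1'+\cdots+Z_k'$ of such variables with parameters $(e,t)$, $e\ge1$, built on new cells. It is a multiple integral of order $e$, and by (4.5) it converges in law to a centered Poisson variable of variance $t$.

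Choose $\alpha,\beta\in(0,1)$ with $1,\alpha,\beta$ linearly independent over $\mathbb Q$. Define $Q_S$ for $S\subset[k]$ as follows, keeping all cells disjoint.

* For $|S|=1$, let $Q_S$ be an $(n-2,\alpha)$-sum.
* For $|S|=m$ and $n$ odd, let $Q_S$ be a $(1,\beta)$-sum.
* For $|S|=m$ and $n$ even, let $Q_S=\mathbf 1\{U_S<\beta\}-\beta$. These are the coefficients that Proposition 4.3 samples from the connected kernel $\mathbf 1\{u_{[m]}<\beta\}-\beta$.

For fixed labels,
$$F_k=\sum_{|S|\in\{1,m\}}Q_S\prod_{a\in S}Z_a$$
is a multiple integral of order exactly $n$.

We check (2.7) and (2.8). Terms of the third kind are covered by the proof of Proposition 4.3, so consider the kernel $g$ of the remaining terms. If $y$ has no point in a new cell, the bounds (4.4) still hold, because the new cells only contribute a factor $\alpha$ or $\beta$. If $y$ has a point in a new cell, that point determines all $n$ cells of any configuration in the support of $g$ containing $y$. In that case $\int_{\mathcal X_*}|g(y\cup z)|\,dz\to0$ uniformly. This proves (2.8) and $\sup_tp_k(\{t\})\to0$.

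Whenever $g(y\cup z)\ne0$, one of $y,z$ has a point in a new cell. The operator with this kernel is therefore the sum of two operators, each with one Schur bound tending to zero and the other bounded. Hence $\gamma_k\to0$.

The $Q_S$ are independent, centered, and independent of the $Z_a$. The last part of the proof of Proposition 4.3 therefore applies with $Q_S$ in place of $x_S$. For a suitable choice of the labels, the variance of $F_k$ has a positive limit, and $F_k$ converges in law to
$$M-\alpha\Pi-\beta\binom\Pi m,$$
where $\Pi$ is Poisson with mean one and $M$ is integer-valued. The free integrals converge to a semicircular law by Theorem 1.1. The classical limit lies in $\mathscr L_m$ by Theorem 1.3, and not in $\mathscr L_{m-1}$ by Proposition 4.4. Rescaling adjusts the variance to $c$. ∎

## 4. Auxiliary results

In the first two propositions we assume (2.7) and $\delta_k\to0$, and we drop the index $k$ in the proofs. The first proposition replaces the cores found in $\eta$ by an independent Poisson process of cores.

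**Proposition 4.1.** *For every character $\psi$ of $\mathbb R^d$ there is a constant $C$ such that, for all $\varepsilon>0$,*
$$\limsup_k\big|\mathbb E\psi(I(g_k))-\mathbb E\psi\big(V_k(\varepsilon)-\mathbb EV_k(\varepsilon)\big)\big|^2\le C\limsup_k\int_{\mathcal X_*}p_k\mathbf 1\{\delta_k<p_k\le\varepsilon\}.$$

*Proof.* Write $\mathcal C=\mathcal C_k(\varepsilon)$ and $V=V_k(\varepsilon)$. Constants $C'$ may depend on $\varepsilon$ and on the integer $L$ below, while constants $C$ may not.

Let $\nu_L(u)$ be the number of partitions of $u$ into $L$ members of $\mathcal C$, so that $\int\nu_L=(\operatorname{vol}\mathcal C)^L/L!$. Let $\nu_L^\times(v,w)$ count those partitions of $v\cup w$ in which some block meets both $v$ and $w$. Then

$$
\sup_v\int\nu_L(v\cup w)\,dw\le C',\qquad\sup_v\int\nu_L^\times(v,w)\,dw\le C'\delta.\tag{4.1}
$$

To see this, fix the traces of the blocks on $v$ and factor the integral by (2.3). A block disjoint from $v$ contributes $\operatorname{vol}\mathcal C$, and a block inside $v$ contributes at most one. A block meeting both sets contributes at most $2^n\delta/\varepsilon$, by (2.9).

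Put $\nu=\sum_{L=0}^n\nu_L$, $\nu^\times=\sum_{L=0}^n\nu_L^\times$ and
$$h(u,z)=\nu(u)\chi(z)g(u\cup z).$$
For any bounded function $b(u,z)$ of bounded support, define
$$\Sigma(b)=\sum_{u\subset\eta}I^{\eta\setminus u}(b(u,\cdot)),\qquad b^\pm(u,z)=\int(\pm1)^{|w|}b(u\cup w,z)\,dw.$$
The definition of $I$ and (2.3) give $I(\tilde b)=\Sigma(b^-)$ and $(b^+)^-=b$. Hence also $\Sigma(b)=I(\widetilde{b^+})$. We compare in turn $I(g)$, $I(\tilde h)$, $\Sigma(h)$ and $V$.

*Step 1: from $I(g)$ to $I(\tilde h)$.* Let $\mathcal O$ consist of the singletons with influence greater than $\varepsilon$ and of the unions of two distinct intersecting members of $\mathcal C$. Distinct cores are not nested, so (2.7) and (2.9) give
$$\operatorname{vol}\mathcal O\le\varepsilon^{-2}\int p(\{t\})^2dt+C'\delta\longrightarrow0.$$
Suppose that $x$ contains no member of $\mathcal O$ and no nonempty set with influence in $(\delta,\varepsilon]$. Then its cores belong to $\mathcal C$ and are pairwise disjoint. The only family of cores whose removal leaves no core is the family of all of them, so $\tilde h(x)=g(x)$.

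Since $|\tilde h|\le C|g|$ everywhere, we can write $g-\tilde h=e_1+e_2$, where
$$\|e_1\|^2\le C\int_{\mathcal X_*}p\,\mathbf 1\{\delta<p\le\varepsilon\},$$
and where $|e_2|\le C|g|$ and $e_2$ is supported on sets that contain a member of $\mathcal O$. We have $e_2=\tilde b$ for
$$b(u,z)=\frac{\mathbf 1_{\mathcal O}(u)\,e_2(u\cup z)}{\#\{v\in\mathcal O:v\subset u\cup z\}}.$$
By (2.3) and the isometry,
$$\mathbb E|I(e_2)|=\mathbb E|\Sigma(b^-)|\le2^n\int_{\mathcal O}\|b(u,\cdot)\|\,du\le C(\operatorname{vol}\mathcal O)^{1/2}\longrightarrow0.$$
Thus $\mathbb E|I(g)-I(\tilde h)|\le\|e_1\|+o(1)$.

*Step 2: from $I(\tilde h)$ to $\Sigma(h)$.* For $|u\cup w|\le n$ we have $\nu(u\cup w)=\nu(u)\nu(w)+\nu^\times(u,w)$. Therefore
$$(h^+-h)(u,z)=\nu(u)\chi(z)\int_{\mathcal X_*}g(u\cup z\cup w)\nu(w)\,dw+\chi(z)\int g(u\cup z\cup w)\nu^\times(u,w)\,dw.$$
Away from $(u,z)=(\emptyset,\emptyset)$, the first term has $L^2$ norm at most $C'\gamma$. The second has norm at most $C'\sqrt\delta$, by Cauchy–Schwarz and (4.1). Moreover $h(\emptyset,\emptyset)=0$ and $h^+(\emptyset,\emptyset)=\int\nu g=\mathbb EV$. Hence
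$$\Sigma(h)-\mathbb EV-I(\tilde h)\longrightarrow0\quad\text{in }L^2.$$

*Step 3: from $\Sigma(h)$ to $V$.* It remains to show that $\mathbb E\psi(\Sigma(h))-\mathbb E\psi(V)\to0$. For a family $\sigma$ of disjoint members of $\mathcal C$, set
$$\Delta(\sigma,\omega)=\sum_{\tau\subset\sigma}(-1)^{|\sigma\setminus\tau|}\,\psi\Big(\sum_{\pi\subset\tau}Y^{\omega\cup(\bar\sigma\setminus\bar\pi)}(\bar\pi)\Big).$$
Define $\Delta'(\sigma,\omega)$ in the same way, with $Y^\omega(\bar\pi)$ in the inner sum. Both are bounded by $2^{|\sigma|}$, and Möbius inversion gives $\psi(V)=\sum_{\sigma\subset\Xi}\Delta'(\sigma,\eta)$.

Let $\mathcal G$ be the event that the members of $\mathcal C$ contained in $\eta$ are pairwise disjoint. Then $\mathbb P(\mathcal G^c)\le\operatorname{vol}\mathcal O\to0$. On $\mathcal G$, Möbius inversion also gives

$$
\psi(\Sigma(h))=\sum_\sigma\Delta(\sigma,\eta\setminus\bar\sigma),\tag{4.2}
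$$

where $\sigma$ runs over the families of disjoint members of $\mathcal C$ contained in $\eta$.

Let $H_L=\sum_{u\subset\eta}\nu_L(u)$ be the number of such families of size $L$. We have $\mathbb EH_L=(\operatorname{vol}\mathcal C)^L/L!$, and by (2.3) and (4.1),
$$\mathbb EH_L^2=\int\nu_L(u)\sum_{v\subset u}\int\nu_L(v\cup w)\,dw\,du\le C'.$$
Dominated convergence gives $\sum_L2^L\mathbb E[H_L\mathbf 1_{\mathcal G^c}]\to0$. So the two sides of (4.2) have asymptotically equal expectations, and the Mecke formula yields
$$\mathbb E\psi(\Sigma(h))-\mathbb E\psi(V)=\sum_{L\ge0}\frac1{L!}\int_{\mathcal C^L}\mathbb E\big[\Delta(\sigma,\eta)-\Delta'(\sigma,\eta)\big]\,d\sigma+o(1).$$
The terms of this series are bounded by $2(2\operatorname{vol}\mathcal C)^L/L!$, so it suffices to treat each $L$ separately.

Let $a+a'=L$. By (2.4), the isometry and (2.3),
$$\iint\nu_a(u)\nu_{a'}(v)\,\mathbb E|Y^{\eta\cup v}(u)-Y^\eta(u)|^2\,du\,dv\le C'\iiint_{y\ne\emptyset}\chi(y)\,p(u\cup y)\,\nu_{a'}(y\cup w)\,dw\,dy\,du.$$
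If $y\ne\emptyset$ and $\chi(y)=1$, a core that meets $y$ cannot lie inside $y$. Thus $\nu_{a'}(y\cup w)=\nu_{a'}^\times(y,w)$, and the right side is at most $C'\delta$ by (4.1) and (2.6). Since $\psi$ is Lipschitz, each term of the series tends to zero. ∎

**Proposition 4.2.** *As $k\to\infty$, the following hold.*

*(a) For each $i$, the norms of the random operators with kernels $Y_k^{(i)}(u\cup v)$ on $\mathcal X_*\times\mathcal X_*$ and $D_tY_k^{(i)}(u)$ on $\mathcal X_*\times\mathbb R_+$ tend to zero in $L^4$.*

*(b) $\int_{\mathbb R_+}\mathbb E\big(\int|D_tY_k(u)|^2du\big)^2dt\to0$.*

*(c) Every subsequential limit in law of $Y_k(\emptyset)$ is centered Gaussian.*

*Proof.* For the estimates we may work with one coordinate. By the definition of $\chi$ and (2.6),

$$
\int_{\mathcal X_*}\chi\,p^2\le C\delta.\tag{4.3}
$$

We first show that removing the cores keeps operator norms small. Let $R$ be the operator on $L^2(\mathcal X^2\setminus\{(\emptyset,\emptyset)\})$ with kernel
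$$R\big((u,z),(v,y)\big)=\chi(z\cup y)\,g(u\cup z\cup v\cup y).$$
We claim that $\|R\|\le C(\gamma+\sqrt\delta)$.

Test $R$ against unit vectors $\phi,\phi'$, which may be taken supported on pairs of total size at most $n$. If $\chi(z\cup y)$ is replaced by $\chi(z)\chi(y)$, then (2.3) bounds the result by $C\gamma$. The difference $\chi(z)\chi(y)-\chi(z\cup y)$ is nonnegative. It is at most the number of pairs of nonempty sets $z_1\subset z$ and $y_1\subset y$ whose union is a core. Applying (2.3), and then Cauchy–Schwarz in all the other variables, bounds the error by
$$C\iint_{\mathcal X_*^2}\mathbf 1\{z_1\cup y_1\text{ is a core}\}\,p(z_1\cup y_1)^{1/2}\,\phi_1(z_1)\phi_1'(y_1)\,dz_1\,dy_1.$$
Here $\phi_1(z_1)^2=\iint\phi(u,z_1\cup z_2)^2du\,dz_2$, and $\phi_1'$ is defined likewise, so both have norm at most $C$. On cores, $p^{1/2}\le\delta^{-1/2}p$. The Schur test and (2.9) bound the error by $C\sqrt\delta$, which proves the claim.

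(a) By (2.4), both random kernels have the form $K(u,b)=I(h(u,b,\cdot))$, with
$$h(u,v,z)=\chi(z)g(u\cup v\cup z)\qquad\text{or}\qquad h(u,t,z)=\chi(\{t\}\cup z)\,g(u\cup\{t\}\cup z).$$
Since $\|K\|^4\le\|KK^*\|_{\mathrm{HS}}^2$, formula (2.5) and the isometry give
$$\mathbb E\|K\|^4\le C\int\Big|\iint h(u,b,z\cup w\cup y)\,h(u',b,z'\cup w\cup y)\,db\,dy\Big|^2du\,du'\,dz\,dz'\,dw.$$
By Cauchy–Schwarz, the part with $w\ne\emptyset$ is at most $C\int_{\mathcal X_*}\chi p^2$, which tends to zero by (4.3). The part with $w=\emptyset$ is $\|TT^*\|_{\mathrm{HS}}^2$, where $T$ has kernel $h(u,b,z\cup y)$ between $(u,z)$ and $(b,y)$. In the first case $T$ is a compression of $R$. In the second it is a compression of $R$ composed with the bounded map $\phi\mapsto\tilde\phi$. Hence
$$\|TT^*\|_{\mathrm{HS}}\le\|T\|\,\|T\|_{\mathrm{HS}}\le C\|R\|\longrightarrow0.$$

(b) Use the second choice of $h$, and apply (2.5) to $\int K(u,t)^2du$. The isometry and Cauchy–Schwarz bound the quantity in (b) by
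$$C\iint\Big(\iiint h(u,t,z\cup w\cup y)^2\,du\,dz\,dy\Big)^2dw\,dt\le C\iint(\chi p^2)(\{t\}\cup w)\,dw\,dt\le C\delta.$$

(c) We have $Y(\emptyset)=I(\chi g)$. Let $f$ be the part of order $q$ of a coordinate of $\chi g$. For $l<r$, Cauchy–Schwarz and (4.3) give $\|f\star_r^lf\|^2\le C\delta$. For $1\le r<q$, (2.2) gives $\|f\star_r^rf\|\le C\|R\|$. Pass to a subsequence along which all covariances converge, and apply the criterion of Peccati and Zheng to all these parts jointly. ∎

The next proposition realizes the limits. Its building blocks are products over small cells, which also serve to produce Poisson limits in [18].

**Proposition 4.3.** *Let $\ell\ge2$, and let $W_1,\dots,W_m$ be connected kernels of ranks $1,\dots,m$, bounded and of bounded support. There are kernels $g_k$ satisfying (2.7) and (2.8), and involving only the orders $\ell r$ for which $W_r\ne0$, such that $F_k^{\hat\eta}$ converges in law to $\sum_rJ(W_r)$ and $F_k^{\hat N}$ converges to a semicircular family with the same covariance as $\sum_rJ(W_r)$.*

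*Proof.* Suppose that the $W_r$ vanish unless all singleton variables lie in $[0,t]$. For $k\ge t$, choose disjoint intervals, or *cells*, $\Gamma_{a,b}$ for $a\in[k]$ and $b\in[\ell]$, each of length $s=(t/k)^{1/\ell}$. Put
$$Z_a=\prod_{b\le\ell}\hat\eta(\Gamma_{a,b}).$$
Independently of $\eta$, sample independent labels $U_T$ for nonempty $T\subset[k]$, uniform on $[0,t]$ if $|T|=1$ and on $[0,1]$ otherwise. For $1\le|S|\le m$, let $x_S=W_{|S|}(U_T:\emptyset\ne T\subset S)$. Let $g_k$ take the value $x_S$ on configurations that consist of one point from each cell $\Gamma_{a,b}$ with $a\in S$, and let it vanish elsewhere. Then
$$I(g_k)=\sum_Sx_S\prod_{a\in S}Z_a.$$
We show that the required limits hold in probability with respect to the labels, and then fix the labels.

*Covariances and contractions.* The covariance of the part of order $\ell r$ is $(t/k)^r\sum_{|S|=r}x_Sx_S^{\mathsf T}$. The summands are bounded, and independent for disjoint sets, so this tends in probability to $\frac1{r!}\int W_rW_r^{\mathsf T}$.

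Call $y$ *incomplete* if, for some $a$, it meets some but not all of the cells $\Gamma_{a,b}$. When we complete $y$ to a configuration in the support of $g_k$, each new index $a$ contributes a volume of at most $ks^\ell=t$. Each missing cell of an index already present contributes $s$. Thus

$$
\int|g_k(y\cup z)|\,dz\le C\ \text{ for all }y,\qquad\int|g_k(y\cup z)|\,dz\le Cs\ \text{ for incomplete }y.\tag{4.4}
$$

This gives (2.8). It also shows that the influence of single points tends to zero uniformly, because a single point of a cell is incomplete.

If $g_k(y\cup z)\ne0$, then $y$ is incomplete exactly when $z$ is. By the Schur test, the incomplete block of the operators defining $\gamma_k$ has norm $O(s)$. The remaining blocks have the norms of the matrices
$$M=(t/k)^{r/2}\big(x_{A\cup B}^{(i)}\mathbf 1\{A\cap B=\emptyset\}\big)_{|A|=r_1,\ |B|=r-r_1},\qquad1\le r_1<r\le m.$$
In the expansion of $\mathbb E\operatorname{tr}(MM^*MM^*)$, the terms with four pairwise disjoint index sets vanish by connectedness. There are $O(k^{2r-1})$ other terms. Hence $\mathbb E\|M\|^4=O(1/k)$, and $\gamma_k\to0$ in probability.

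*The classical limit.* Let $B_a$ be the indicator that each cell $\Gamma_{a,b}$, $b\le\ell$, contains exactly one point of $\eta$, and let $\mathbf B=\{a:B_a=1\}$. We have $\mathbb EZ_a^2=s^\ell$, $\mathbb EB_a=s^\ell e^{-\ell s}$ and $\mathbb EZ_aB_a=(1-s)^\ell\,\mathbb EB_a$. Therefore, also when $\ell=1$,

$$
k\,\mathbb EB_a\to t,\qquad\mathbb E\Big(\prod_{a\in S}Z_a-\prod_{a\in S}B_a\Big)^2=o(k^{-|S|}).\tag{4.5}
$$

In particular $\sum_a(Z_a-B_a)\to-t$ in $L^2$. As in Section 2.3, the variables $x_S-\mathbb Ex_S$ are pairwise orthogonal, and $\mathbb Ex_S=0$ for $|S|\ge2$. So (4.5) yields
$$I(g_k)=\sum_{S\subset\mathbf B}x_S-\int W_1+o_{L^2}(1),$$
where the norm is taken over both $\eta$ and the labels. Since $|\mathbf B|$ is asymptotically Poisson with mean $t$, the right side converges in law to $\sum_rJ(W_r)$.

Two independent copies of $\mathbf B$ are disjoint with probability tending to one, and they then use independent labels. Hence the conditional characteristic function of $I(g_k)$ given the labels has variance tending to zero. It therefore converges in probability, at each point, to the characteristic function of $\sum_rJ(W_r)$. We can now fix the labels for each $k$ so that this convergence holds at all rational points, the covariances converge, and $\gamma_k\to0$. By tightness, $I(g_k)$ then has the required limit.

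*The free limit.* For each $r$, select a basis among the coordinates of $W_r$. After a change on a null set, the other coordinates are fixed linear combinations of these. The free integrals corresponding to the selected coordinates have a positive definite limiting covariance, and they satisfy (2.7) and (2.8). By Theorem 1.1 they converge to a semicircular family. So does their fixed linear image $F_k^{\hat N}$. ∎

The last proposition separates the classes $\mathscr L_m$.

**Proposition 4.4.** *Let $m\ge2$, and let $1,\alpha,\beta$ be linearly independent over $\mathbb Q$. If $\Pi$ is Poisson with mean one and $M$ is any integer-valued variable on the same space, then the law of $M-\alpha\Pi-\beta\binom\Pi m$ does not belong to $\mathscr L_{m-1}$.*

*Proof.* Suppose that this is the law of $G+\sum_{r<m}J(W_r)$. Put $l=m^2$. Take independent Poisson processes $\Theta_1,\Theta_2,\dots$ of rate $1/l$, labels on the finite subsets of their union, and independent centered Gaussian variables $G_a$ of variance $\operatorname{Var}(G)/l$. For each $l$-element set $\Lambda\subset\mathbb N$, let $X_\Lambda$ be $\sum_{a\in\Lambda}G_a$ plus $\sum_{r<m}J(W_r)$ evaluated on $\bigcup_{a\in\Lambda}\Theta_a$. This family is exchangeable, each member has the given law, and disjoint sets give independent variables.

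For $1\le q\le l$, a *$q$-th difference* of such a family is a sum
$$\sum_{e\in\{0,1\}^q}(-1)^{q-|e|}X_{P\cup\{a_1^{e_1},\dots,a_q^{e_q}\}},$$
where the $2q$ integers $a_i^0,a_i^1$ are distinct and $P$ is a set of $l-q$ further integers. Say that the family has *degree less than $q$* if all its $q$-th differences vanish almost surely. All higher differences then vanish too. Each term of $J_t(W_r)$ involves at most $r$ of the processes $\Theta_a$. Letting $t\to\infty$, we see that $X$ has degree less than $m$.

Almost surely, all the $X_\Lambda$ lie in the group $\mathbb Z\oplus\alpha\mathbb Z\oplus\beta\mathbb Z$. Reading off the coefficients of $-\alpha$ and $-\beta$ is additive. We obtain Poisson variables $\Pi_\Lambda$ such that both $(\Pi_\Lambda)$ and $\big(\binom{\Pi_\Lambda}m\big)$ have degree less than $m$.

Let $r$ be the least integer such that $(\Pi_\Lambda)$ has degree less than $r+1$. If $r=0$, all the $\Pi_\Lambda$ coincide, which contradicts independence. So $1\le r<m$.

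For an $r$-element set $T\subset\mathbb N$, let $b_T$ be the $r$-th difference of $(\Pi_\Lambda)$ along the pairs $(2i-1,2i)$, $i\in T$. It does not depend on $P$, since changing one element of $P$ changes it by an $(r+1)$-th difference. The $b_T$ are identically distributed and have moments of all orders. By exchangeability and the minimality of $r$, we have $\mathbb Eb_T^2>0$.

Fix $R\subset\mathbb N$ with $|R|=mr$, and restrict $(\Pi_\Lambda)$ to a cube built on the pairs indexed by $R$. There it is a multilinear polynomial in $(e_i)_{i\in R}$ of degree at most $r$, whose coefficients of degree $r$ are the $b_T$ with $T\subset R$. The $mr$-th difference of $\binom{\Pi_\Lambda}m$ on this cube vanishes. Only the leading term $\Pi_\Lambda^m/m!$ contributes to it, so

$$
\sum_{R=T_1\sqcup\cdots\sqcup T_m}b_{T_1}\cdots b_{T_m}=0\quad\text{almost surely},\tag{4.6}
$$

where the sum is over ordered partitions into $r$-element sets.

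Let $\zeta_1,\zeta_2,\dots$ be uniform on the unit circle and independent of each other and of everything else. Put
$$H_L=\sum_{T\subset[L],\ |T|=r}b_T\prod_{i\in T}\zeta_i.$$
By (4.6), no square-free monomial occurs in $H_L^m$. There are $O(L^{mr-1})$ other monomials of degree $mr$. The coefficient of each is a sum of boundedly many products of $m$ of the $b_T$. Since monomials are orthonormal, $\mathbb E|H_L|^{2m}=O(L^{mr-1})$. On the other hand, Jensen's inequality gives
$$\mathbb E|H_L|^{2m}\ge\big(\mathbb E|H_L|^2\big)^m=\binom Lr^m\big(\mathbb Eb_T^2\big)^m,$$
which is of order $L^{mr}$. This is a contradiction for large $L$. ∎
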